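\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mb}{\mathbf}
\newcommand{\pt}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Dimension-free inequalities for Brownian loops on spheres]{Dimension-free Poincar\'e and logarithmic Sobolev inequalities for Brownian loops on spheres}
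\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study based Brownian loops of duration $T$ on the sphere $S^{N-1}(a)$ of radius $a$, where $N\ge3$, with the Ornstein--Uhlenbeck Dirichlet form of the Levi-Civita connection. We show that the spectral gap is bounded below by an absolute constant, and that the optimal logarithmic Sobolev constant is $1+a^2/(NT)$ up to absolute factors. In particular, at a fixed time the loop measures on $S^{N-1}(\sqrt N)$ satisfy a logarithmic Sobolev inequality uniformly in $N$, and this fails for radii of larger order.
\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
For large $N$, the uniform measure on $S^{N-1}(\sqrt N)$ behaves like a Gaussian measure in two ways. Its marginals of fixed dimension are nearly Gaussian, and it satisfies the logarithmic Sobolev inequality of Gross \cite{Gr75} with a constant independent of $N$. Doan and O'Dorney \cite{DO} carried the first property over to the heat kernel measure at time $T$ based at the north pole. Once the first coordinate is recentered by about $\sqrt N e^{-T/2}$, the marginals converge to a Gaussian with variance $1-e^{-T}-Te^{-T}$ along the pole and $1-e^{-T}$ across it. The second property also holds for this measure, and even for the law of the whole Brownian path; see \cite{AE,Hsu,CHL}.

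The law of the path is a mixture of Brownian bridges, and the heat kernel measure is the mixing measure. We ask whether the bridges themselves satisfy Gaussian inequalities uniformly in $N$. The basic case is the loop at the north pole. By \cite{DO}, returning to the pole means a deviation of order $\sqrt N$ standard deviations, so the loop is far from a typical Brownian path.

\medskip

Such inequalities are delicate even on a fixed manifold. Gross \cite{Gr91} proved a logarithmic Sobolev inequality with an additional potential on loop groups, and Aida \cite{Aida96} and Gong and Ma \cite{GM} did so for loops on compact manifolds. Eberle \cite{Eb02} constructed a compact simply connected manifold whose loop space has no spectral gap. Irreducibility and local Poincar\'e inequalities are due to Aida \cite{Aida98} and Eberle \cite{Eb03}, and small-time asymptotics in a fixed dimension are studied in \cite{Eb03,Aida15}. Chen, Li and Wu proved a Poincar\'e inequality over hyperbolic space \cite{CLW10}, building on \cite{Aida00}, and a weak Poincar\'e inequality over compact simply connected manifolds of positive Ricci curvature \cite{CLW11}.

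The closest work is the recent preprint of Lin and Wu \cite{LW}, which settles a long-standing problem. They show that based loops on the unit sphere $S^d$, $d\ge2$, satisfy a logarithmic Sobolev inequality with some finite constant $C(d,T)$.

\medskip

In this paper we determine the optimal constant, up to absolute factors, as a function of the dimension, the radius and the time. We also show that the Poincar\'e constant is bounded independently of all three. The two constants are comparable exactly when the radius is at most of order $\sqrt{NT}$, which is the scale of \cite{DO}. On larger spheres, the loops close to a great circle make the logarithmic Sobolev constant large, but they do not close the spectral gap.

\medskip

The proof does not use \cite{LW}. Section~\ref{sec:drift} combines dimension-free bounds on the Hessian of the logarithm of the heat kernel with the martingale method of \cite{CHL,GM,Aida00}. This treats paths that stay in a cap around their endpoint. Section~\ref{sec:defect} uses an integration by parts identity, modeled on the proof of the Bonnet--Myers theorem, to bound the anti-development of the path. This gives a defective inequality with the correct order of constants. In Section~\ref{sec:short} the same bound shows that, for short times, functions supported on loops that leave the cap have Rayleigh quotient at least of order $N$. Section~\ref{sec:long} treats long times and completes the proof. Appendix~\ref{apd:hess} contains the heat kernel bounds, and Appendix~\ref{apd:finite} a qualitative argument needed in finitely many dimensions.

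\subsection{Notations}
Let $N\ge3$ and $a>0$. Let $S=S^{N-1}(a)\subset\R^N$, with north pole $\mb p=(a,0,\dots,0)$, geodesic distance $d$ and volume $|S|$. Its dimension and Ricci curvature are
\[
n=N-1,\qquad \kappa=\frac{n-1}{a^2},\qquad\text{so that}\qquad \frac n2\le\kappa a^2\le n .
\]
We write $p_s(\mb x,\mb y)$ for the heat kernel of $\frac12\Delta$ with respect to the Riemannian volume, and $p_s(\mb x)=p_s(\mb x,\mb p)$. Let $\PP_{\mb x}$ be the law of Brownian motion started at $\mb x$, and let $\mu=\mu^T_{\mb x}$ be the law of the bridge from $\mb x$ to $\mb p$ in time $T$. If $X_t$ is the coordinate process and $\cF_t$ its filtration, then $\mu$ has density $p_{T-t}(X_t)/p_T(\mb x)$ with respect to $\PP_{\mb x}$ on $\cF_t$, for $t<T$. The \emph{loop measure} is $\mu^T_{\mb p}$. Along a bridge we always write $s=T-t$.

Let $U_t\colon\R^n\to T_{X_t}S$ be stochastic parallel transport, and let $b_t=\int_0^tU_r^{-1}\circ dX_r$ be the anti-development. For a smooth cylinder function $F=f(X_{t_1},\dots,X_{t_k})$, with $0<t_i<T$, put
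\[
\pt_hF=\sum_i\langle\nabla_if,U_{t_i}h_{t_i}\rangle .
\]
Let $\mathbb H$ be the space of paths $h\colon[0,T]\to\R^n$ with $h_0=h_T=0$ and $|h|^2=\int_0^T|\dot h|^2dt<\infty$. The gradient $DF\in\mathbb H$ is defined by $\langle DF,h\rangle=\pt_hF$. The form
\[
\cE(F)=\int|DF|^2\,d\mu
\]
is closable, and its closure is a Dirichlet form \cite{DR,Dr94}, whose domain we call $\cD$. We write $\|F\|$ for the norm in $L^2(\mu)$ and $\Ent(F^2)=\int F^2\log(F^2/\|F\|^2)\,d\mu$. Let $\CP(\mu)$ and $\CLS(\mu)$ be the smallest constants in
\[
\Var(F)\le\CP\,\cE(F),\qquad \Ent(F^2)\le\CLS\,\cE(F),\qquad F\in\cD .
\]
One always has $2\CP\le\CLS$, and Euclidean bridges have $\CP=1$ and $\CLS=2$. The scaling $(a,T)\mapsto(ra,r^2T)$ leaves $\CP$, $\CLS$ and $\kappa T$ unchanged. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Statement of the Main Theorem and a corollary}

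\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $N\ge3$, $a>0$ and $T>0$, the loop measure on $S^{N-1}(a)$ satisfies
\[
1\le\CP(\mu^T_{\mb p})\le C
\]
and
\[
\frac1C\left(1+\frac{a^2}{NT}\right)\le\CLS(\mu^T_{\mb p})\le C\left(1+\frac{a^2}{NT}\right).
\]
Both upper bounds also hold for $\mu^T_{\mb x}$ when $d(\mb x,\mb p)\le a/5$.

Moreover, for each $\eps>0$ there is a constant $C(\eps)$, depending only on $\eps$, such that $\CLS(\mu^T_{\mb x})\le C(\eps)$ for every $\mb x\in S^{N-1}(a)$ whenever $N\ge3$ and $NT/a^2\ge\eps$.
\end{thm}

\begin{cor}[The radius $\sqrt N$]\label{cor:radius}
Fix $T>0$.
\begin{enumerate}[(i)]
\item The logarithmic Sobolev constants of the loop measures on $S^{N-1}(a_N)$, $N\ge3$, are bounded if and only if $a_N=O(\sqrt N)$.
\item Let $\mu$ be the loop measure on $S^{N-1}(\sqrt N)$, $N\ge3$. If $F\in\cD$ has mean zero and $|DF|\le1$, then
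\[
\mu(|F|\ge r)\le2\exp\left(-\frac{Tr^2}{C(1+T)}\right),\qquad r>0 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from the two-sided bound. For (ii), apply Herbst's argument \cite[Sect.~5.4]{BGL} with $\CLS\le C(1+1/T)$.
\end{proof}

\begin{rem}\hfill
\begin{enumerate}[(1)]
\item The universal bound on $\CP$ needs some restriction on the endpoints. Take $\mb x=-\mb p$, and let $F$ be the second coordinate of $X_{T/2}$. By the concavity in Proposition~\ref{prop:hess}, the density of $X_{T/2}$ is a nonincreasing function of $|x_1|$. Hence $\Var(F)\ge a^2/N$, while $\cE(F)\le T/4$. So $\CP(\mu^T_{-\mb p})\ge4a^2/(NT)$.
\item We do not obtain a numerical value for $C$, because Appendix~\ref{apd:finite} argues by contradiction.
\end{enumerate}
\end{rem}

\section{The Heat Kernel and the Drift of a Weighted Bridge}\label{sec:drift}

\subsection{Dimension-free bounds on the heat kernel}
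Put $c=x_1/a\in[-1,1]$ and $c_t=c(X_t)$. Write $\log p_s=\ell_s(c)$ and $\lambda=\ell_s'(c)/a^2$. Since $\nabla^2c=-a^{-2}c\,\mathrm{Id}$, we have
\begin{equation}\label{eq:hessform}
\nabla^2\log p_s=\ell_s''\,\nabla c\otimes\nabla c-c\lambda\,\mathrm{Id}.
\end{equation}
The next proposition is proved in Appendix~\ref{apd:hess}.

\begin{prop}\label{prop:hess}
For every $s>0$ the function $\ell_s$ is concave, and
\begin{gather}
-\frac1s\le\nabla^2\log p_s\le-c\lambda,\qquad
\max\left\{0,\frac1s-\frac\kappa2\right\}\le\lambda\le\frac\kappa4+\frac{\pi^2}{\kappa s^2},\label{eq:hess}\\
|\nabla\log p_s|\le\frac{d(\cdot,\mb p)}s,\qquad
\bigl|\log(|S|\,p_s)\bigr|\le\frac{\pi^2a^2}{2s}.\label{eq:size}
\end{gather}
\end{prop}

Under $\PP_{\mb p}$, the process $c_t+\frac n{2a^2}\int_0^tc_r\,dr$ is a martingale with quadratic variation at most $t/a^2$. Since $n/(2a^2)\le\kappa$, the exponential martingale inequality gives
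\begin{equation}\label{eq:tail}
\PP_{\mb p}\Bigl(\min_{t\le\sigma}c_t\le1-r\Bigr)\le\exp\left(-\frac{a^2(r-\kappa\sigma)^2}{2\sigma}\right),\qquad r>\kappa\sigma .
\end{equation}

\subsection{Entropy and localization}
All our functional inequalities extend from bounded elements of $\cD$ to $\cD$ by truncation and Fatou's lemma. By Jensen's inequality,
\begin{equation}\label{eq:support}
\Ent(F^2)\ge\|F\|^2\log\frac1{\mu(F\ne0)} .
\end{equation}
We use the following standard facts.

\begin{lem}\label{lem:tight}\hfill
\begin{enumerate}[(i)]
\item If $\|F\|^2\le K\cE(F)$ whenever $\mu(F\ne0)\le\frac12$, then $\CP\le K$.
\item If $\Ent(F^2)\le K\cE(F)+\delta\|F\|^2$ on $\cD$, then $\CLS\le K+(\delta+2)\CP$. If also $\delta\le\frac12$, then $\CLS\le16K$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), subtract a median from $F$ and treat the positive and negative parts separately. The first part of (ii) follows from Rothaus's inequality $\Ent(F^2)\le\Ent((F-\int F\,d\mu)^2)+2\Var(F)$; see \cite[Sect.~5.1]{BGL}. If $\delta\le\frac12$, then \eqref{eq:support} and (i) give $\CP\le K/(\log2-\frac12)\le6K$.
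\end{proof}

Suppose that $T=1$ and $0<\sigma\le1$, and put
\[
m_\sigma=\min_{1-\sigma\le t\le1}c_t .
\]
This is a limit of minima over finite sets of times, and $|Dc_t|\le1/a$. Hence $m_\sigma\in\cD$ and $|Dm_\sigma|\le1/a$. Fix a smooth function $\vartheta$ equal to $\pi/2$ on $(-\infty,\frac34]$ and to $0$ on $[\frac78,\infty)$. For bounded $F\in\cD$ define
\[
\Fin=F\cos\vartheta(m_\sigma),\qquad \Fout=F\sin\vartheta(m_\sigma).
\]
Then $\Fin=0$ on $\{m_\sigma\le\frac34\}$, $\Fout=0$ on $\{m_\sigma\ge\frac78\}$, and $F^2=\Fin^2+\Fout^2$. Subadditivity of entropy and the product rule give
\begin{equation}\label{eq:split}
\begin{aligned}
\Ent(F^2)&\le\Ent(\Fin^2)+\Ent(\Fout^2),\\
\cE(\Fin)+\cE(\Fout)&\le\cE(F)+Ca^{-2}\|F\|^2 .
\end{aligned}
\end{equation}

\subsection{The drift}
We recall the integration by parts formula of Bismut and Driver \cite{Bis,Dr92,FM}. If $h$ is adapted, $h_0=0$, $\dot h$ is bounded and $G$ is a cylinder function, then
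\begin{equation}\label{eq:ibp}
\int\pt_hG\,d\PP_{\mb x}=\int G\,\delta(h)\,d\PP_{\mb x},\qquad
\delta(h)=\int_0^T\Bigl\langle\dot h+\frac\kappa2h,\,db\Bigr\rangle .
\end{equation}
If $h$ vanishes on $[\tau,T]$ for some $\tau<T$, the same formula holds for $\mu$. Indeed, we may increase $\tau$ past the times on which $G$ depends and apply \eqref{eq:ibp} to $G\,p_{T-\tau}(X_\tau)$. The formula for $\mu$ extends to $G\in\cD$ by closure.

Let $F\in\cD$ be bounded with $\|F\|=1$, and put $\nu=F^2\mu$. From now on $\E$ denotes expectation under $\nu$, and $\E_t=\E[\,\cdot\mid\cF_t]$. By Girsanov's theorem and F\"ollmer's entropy formula \cite{Fol}, there are an adapted process $v$ and a $\nu$-Brownian motion $W$ such that
\begin{gather}
db_t=dW_t+u_t\,dt,\qquad u=u^0+v,\qquad u^0_t=U_t^{-1}\nabla\log p_s(X_t),\notag\\
\Ent(F^2)=\frac12\,\E\int_0^T|v_t|^2dt .\label{eq:follmer}
\end{gather}
Define, $\nu$-almost surely,
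\[
\gamma_t=\frac2F\,\frac d{dt}(DF)_t,\qquad g_t=\E_t\gamma_t,\qquad Y_t=v_t-g_t,\qquad I=\E\int_0^T|\gamma_t|^2dt .
\]
Then $\int_0^T\gamma\,dt=0$ and $\E\int_0^T|g|^2dt\le I\le4\cE(F)$. Finally, let
\[
H_t=U_t^{-1}\,\nabla^2\log p_s(X_t)\,U_t,\qquad A_t=\frac\kappa2-H_t .
\]

\begin{lem}\label{lem:mart}
Each of the processes
\[
u_t-g_t-\frac\kappa2\int_0^tu_r\,dr,\qquad Y_t-\int_0^tA_rv_r\,dr
\]
agrees, for almost every $t$, with a $\nu$-martingale on $[0,T)$ that is square integrable at each time.
\end{lem}

\begin{proof}
Call the first process $L_t$. Apply \eqref{eq:ibp} for $\mu$ with $G=F^2$ and $h_t=\phi(t)Z$, where $\phi\in C_c^1(r,T)$ and $Z$ is bounded and $\cF_r$-measurable. This gives
\[
\E\int\dot\phi\,\langle Z,g\rangle\,dt=\E\int\Bigl(\dot\phi+\frac\kappa2\phi\Bigr)\langle Z,u\rangle\,dt,
\]
that is, $\int\dot\phi(t)\,\E\langle Z,L_t\rangle\,dt=0$. So $\E_rL_t$ takes the same value for almost every $t>r$. These values form a martingale in $r$. Letting $r\uparrow t$ through the rationals identifies it with $L_t$ for almost every $t$.

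It\^o's formula, the heat equation and the Bochner formula give
\[
du^0=H(db-u^0dt)+\frac\kappa2u^0dt=H\,dW+\Bigl(Hv+\frac\kappa2u^0\Bigr)dt .
\]
Subtracting this from the first process proves the second claim.
\end{proof}

We use the version of $Y$ given by the lemma. Let $w\ge0$ be a $C^1$ function of $t$, and let $\tau<T$. Apply It\^o's formula to $w|Y|^2$, discard the nonnegative bracket term, and write $v=Y+g$. We obtain
\begin{equation}\label{eq:weight}
\E\int_0^\tau\bigl\langle Y,(w'+2wA)Y\bigr\rangle\,dt\le w(\tau)\,\E|Y_\tau|^2+2\,\E\int_0^\tau w\,|A|\,|Y|\,|g|\,dt ,
\end{equation}
where $|A|$ is the operator norm.

\begin{lem}[Paths that end inside a cap]\label{lem:local}
Let $T=1$, $\kappa\le1$, $0<\sigma\le1$ and $\mb x\in S$. If $F\in\cD$ vanishes on $\{m_\sigma\le\frac34\}$, then $\Ent(F^2)\le K\cE(F)$, where $K$ depends only on $\kappa$ and $\sigma$. If $\sigma=1$, then $K$ is absolute.
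\end{lem}

\begin{proof}
Assume that $F$ is bounded and $\|F\|=1$. Under $\nu$ we have $c_t\ge\frac34$ for $s\le\sigma$. For such $s$, \eqref{eq:hess} gives $A_t\ge\frac\kappa2+\frac34\lambda\ge\frac3{4s}$. For $s>\sigma$ it gives $A_t\ge-\pi^2/(\kappa\sigma^2)$. Hence
\[
\frac3{4s}-\Lambda\le A_t\le\frac1s+\Lambda\qquad(0\le t<1),
\]
with $\Lambda=1$ if $\sigma=1$, and $\Lambda=1/\sigma+\pi^2/(\kappa\sigma^2)$ otherwise.

Take $w=se^{2\Lambda t}$ in \eqref{eq:weight}. Then $w'+2wA\ge\frac12e^{2\Lambda t}$ and $w|A|\le(1+\Lambda)e^{2\Lambda t}$. Since $\E\int_0^1|Y|^2dt<\infty$, the boundary term tends to zero along a sequence $\tau\uparrow1$. The Cauchy--Schwarz inequality gives
\[
\E\int_0^1|Y|^2dt\le16(1+\Lambda)^2e^{2\Lambda}I .
\]
The claim follows from \eqref{eq:follmer} and $v=Y+g$.
\end{proof}

\section{A Defective Inequality via Integration by Parts}\label{sec:defect}

In Sections~\ref{sec:defect} and~\ref{sec:short} we take $T=1$ and $\kappa\le\kappa_0$. Here $\kappa_0\le1/200$ is an absolute constant, which we shall decrease finitely many times. In particular $n\le a^2/100$. In this section $\mb x$ is arbitrary.

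Call $\nu=\rho\mu$ \emph{regular} if its density $\rho$ is a strictly positive cylinder function. Given $F\in\cD$ with $\|F\|=1$, choose cylinder functions $F_j\to F$ in $\cD$ and normalize $F_j^2+1/j$. This gives regular densities with
\begin{equation}\label{eq:approx}
\rho_j\to F^2\ \text{in }L^1(\mu),\qquad \limsup_j I_j\le4\cE(F).
\end{equation}

Let $\nu$ be regular. For $t$ near $1$, the density of $X_t$ is $p_s(\mb z)$ times a function of $(t,\mb z)$ that is smooth up to $t=1$ and equals $1$ at $(1,\mb p)$. Therefore
\begin{equation}\label{eq:end}
\E\,d(X_t,\mb p)^2\sim ns\qquad(t\uparrow1).
\end{equation}
Also $v_t=0$ for $t$ near $1$, so \eqref{eq:size} gives $\E|u_t|^2=O(1/s)$. Thus $\int_0^1(\E|u_t|^2)^{1/2}dt<\infty$ and $\E|b_1-b_t|^2=O(s)$. The constants in these estimates depend on $\nu$, and we use them only to justify limits.

\subsection{A second-moment identity}
For a bounded scalar function $\psi$, write $J_t(\psi)=\int_0^t\psi\,db\in\R^n$ and $J(\psi)=J_1(\psi)$.

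\begin{lem}\label{lem:identity}
Let $\nu$ be regular, let $\psi$ be bounded, and let $\phi$ be Lipschitz with $\phi(0)=\phi(1)=0$. Then
\begin{multline}\label{eq:identity}
\E\Bigl\langle J(\dot\phi)-\int_0^1\dot\phi\,\gamma\,dt,\ J(\psi)\Bigr\rangle\\
=n\int_0^1\dot\phi\,\psi\,dt+\frac\kappa2\,\E\iint_{r<t}\bigl(\phi(r)\psi(t)-\psi(r)\phi(t)\bigr)\langle db_r,db_t\rangle ,
\end{multline}
where the double integral is an iterated It\^o integral.
\end{lem}

\begin{proof}
Suppose first that $\phi$ and $\psi$ vanish on $[\tau,1]$, where $\tau<1$ exceeds the times on which $\rho$ depends. On $\cF_\tau$ we have $\nu=G\,\PP_{\mb x}$, where $G=\rho\,p_{1-\tau}(X_\tau)/p_1(\mb x)$.

We use the variation that underlies \eqref{eq:ibp}; see \cite{Bis,Dr92,FM}. Take $h=\phi\,\mb e_i$. Let $q_t=\int_0^t\mathrm{Riem}(\circ\,db,h)$, which on the sphere is the skew matrix
\[
q_tz=a^{-2}\bigl(z_i\,J_t(\phi)-\langle J_t(\phi),z\rangle\,\mb e_i\bigr).
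\]
Put $b^\eps=\int e^{-\eps q}\,db+\eps\int(\dot h+\frac\kappa2h)\,dt$. The development of $b^\eps$ has derivative $U_th_t$ at $\eps=0$, in every $L^p(\PP_{\mb x})$. Let $K$ be $G$ times the $i$th component of $J(\psi)$, viewed as a functional of $b$. Girsanov's theorem gives
\[
\int\pt_\eps K(b^\eps)\big|_{\eps=0}\,d\PP_{\mb x}=\int K\,\delta(h)\,d\PP_{\mb x}.
\]
We sum over $i$. The sum of the $i$th components of the vectors $-q_tz$ is $\kappa\langle J_t(\phi),z\rangle$, so
\begin{multline*}
\E\Bigl\langle J\Bigl(\dot\phi+\frac\kappa2\phi\Bigr),J(\psi)\Bigr\rangle
=\E\Bigl\langle\int\dot\phi\,\gamma\,dt,J(\psi)\Bigr\rangle\\
+n\int\Bigl(\dot\phi+\frac\kappa2\phi\Bigr)\psi\,dt+\kappa\,\E\int\psi\,\langle J_t(\phi),db_t\rangle .
\end{multline*}
To obtain \eqref{eq:identity}, subtract $\kappa/2$ times the expectation of It\^o's product formula
\[
\langle J(\phi),J(\psi)\rangle=\int\psi\,\langle J_t(\phi),db_t\rangle+\int\phi\,\langle J_t(\psi),db_t\rangle+n\int\phi\psi\,dt .
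\]

In general, cut off $\phi$ and $\psi$ near $1$. The derivatives of the cut-off functions $\phi$ stay bounded because $\phi(1)=0$. Every term converges, since $\int_0^1(\E|u_t|^2)^{1/2}dt<\infty$.
\end{proof}

\subsection{A Bonnet--Myers bound}
Put $\tilde b_t=b_t-tb_1$. The numerical constant $16$ below will matter in Section~\ref{sec:short}.

\begin{lem}\label{lem:myers}
For regular $\nu$,
\[
\kappa\,\E|b_1|^2\le16(n+I),\qquad \E\int_0^1|\tilde b_t|^2dt\le n+I .
\]
\end{lem}

\begin{proof}
In \eqref{eq:identity} take $\phi_y(t)=\min(t,y)-ty$ and $\psi=\dot\phi_y$, and integrate over $y\in(0,1)$. We have $J(\dot\phi_y)=\tilde b_y$ and $\int\dot\phi_y^2\,dt=y(1-y)$. The sine series of $\phi_y$ gives, for $r<t$,
\[
\int_0^1\bigl(\phi_y(r)\dot\phi_y(t)-\dot\phi_y(r)\phi_y(t)\bigr)dy=-\sum_{j\ge1}\frac{2\sin j\pi(t-r)}{(j\pi)^3}=-k(t-r),
\]
where $k(x)=x(1-x)(2-x)/6$. Set
\[
\Pi=\E\int_0^1|\tilde b|^2dt,\qquad Q(b)=\frac12\iint_{r<t}k(t-r)\langle db_r,db_t\rangle .
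\]
Estimating the term with $\gamma$ by the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:myers}
\Pi+\kappa\,\E Q(b)\le\frac n6+\sqrt{\frac{I\,\Pi}6}\le\frac{n+I}6+\frac\Pi4 .
\end{equation}

Since $k(0)=0$, the path $Z_t=\int_0^tk(t-r)\,db_r=\int_0^tk'(t-r)b_r\,dr$ is $C^1$, and
\[
2Q(b)=\langle Z_1,b_1\rangle-\int_0^1\langle\dot Z_t,b_t\rangle\,dt .
\]
Thus $Q$ is a quadratic form that is bounded, by an absolute constant, in the norm $(|b_1|^2+\int|b|^2dt)^{1/2}$. Its value on the straight path $t\mapsto tb_1$ is $\frac12|b_1|^2\int_0^1(1-x)k(x)\,dx=|b_1|^2/90$. Writing $b_t=tb_1+\tilde b_t$, we find
\[
\kappa\,\E Q(b)\ge\frac\kappa{90}\E|b_1|^2-C\kappa\Bigl(\sqrt{\Pi\,\E|b_1|^2}+\Pi\Bigr)\ge\frac\kappa{96}\E|b_1|^2-\frac\Pi4
\]
if $\kappa_0$ is small. Substituting this in \eqref{eq:myers} proves both bounds.
\end{proof}

\subsection{The energy of the drift}
The energy of $u$ diverges at the endpoint. We need the exact coefficient of this divergence.

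\begin{lem}\label{lem:energy}
For regular $\nu$ and $\tau<1$,
\[
\E\int_0^\tau|u_t|^2dt\le n\log\frac1{1-\tau}+C\bigl(n+I+\E|b_1|^2\bigr).
\]
\end{lem}

\begin{proof}
Averaging the first martingale of Lemma~\ref{lem:mart} over the times in $(t,1)$ gives, for almost every $t$,
\begin{equation}\label{eq:urep}
u_t=\E_t[\alpha_t+\beta_t+\eta_t],
\end{equation}
where
\[
\alpha_t=\gamma_t-\frac1s\int_t^1\gamma_r\,dr,\qquad\beta_t=\frac{b_1-b_t}s,\qquad\eta_t=-\frac\kappa{2s}\int_t^1(b_r-b_t)\,dr .
\]
We have $|\alpha_t|^2=|\gamma_t|^2+\frac d{dt}\bigl(s^{-1}|\int_t^1\gamma\,dr|^2\bigr)$, so $\E\int_0^1|\alpha|^2dt=I$. Put
\begin{gather*}
M(t)=\E|b_1-b_t|^2,\qquad\Theta=\int_0^1\frac{M(t)}s\,dt<\infty,\\
R(t)=\frac\kappa{s^2}\,\E\int_t^1\langle b_r-b_t,b_1-b_r\rangle\,dr .
\end{gather*}
Write $b_r-b_t=(b_1-b_t)-(b_1-b_r)$, and note that $\int_0^1s^{-2}\int_t^1M(r)\,dr\,dt\le\Theta$. It follows that
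\begin{equation}\label{eq:errors}
\int_0^1|R|\,dt\le2\kappa\Theta,\qquad\int_0^1\frac{\E|\eta_t|^2}s\,dt\le\kappa^2\Theta .
\end{equation}

Fix $t<1$. Apply \eqref{eq:identity} with $\psi=s^{-1}1_{[t,1]}$ and $\dot\phi=\eps^{-1}1_{[t,t+\eps]}-\psi$, for which $\int\dot\phi\,\psi=0$. As $\eps\downarrow0$, the kernel of the double integral tends boundedly to $(r'-r)/s^2$ on $\{t<r<r'\}$. The limiting integral equals $s^{-2}\int_t^1\langle b_r-b_t,b_1-b_r\rangle\,dr$. Since $\gamma$ is a step function, which we take right-continuous, we obtain
\[
\lim_{\eps\downarrow0}\frac1\eps\,\E\langle b_{t+\eps}-b_t,\beta_t\rangle=\E\langle\alpha_t+\beta_t,\beta_t\rangle+\frac12R(t).
\]
On the other hand,
\[
M(t+\eps)-M(t)=\E|b_{t+\eps}-b_t|^2-2s\,\E\langle b_{t+\eps}-b_t,\beta_t\rangle ,
\]
and the first term is $n\eps+o(\eps)$. So the continuous function $M$ has the locally bounded right derivative $n-2s\,\E\langle\alpha+\beta,\beta\rangle-sR$. It is therefore locally Lipschitz on $[0,1)$, and
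\[
\E|\alpha+\beta|^2+\frac d{dt}\frac Ms=\E|\alpha|^2+\frac ns-R .
\]
Integrating, and using \eqref{eq:errors}, we get
\begin{equation}\label{eq:ab}
\E\int_0^\tau|\alpha+\beta|^2dt+\frac{M(\tau)}{1-\tau}\le n\log\frac1{1-\tau}+I+\E|b_1|^2+2\kappa\Theta .
\end{equation}

Drop the first term and integrate over $\tau\in(0,1)$. This shows that $\Theta\le2(n+I+\E|b_1|^2)$. Finally, $\int_0^1s\,\E|\beta|^2dt=\Theta$, so \eqref{eq:errors} gives
\[
\E\int_0^1\bigl(2|\alpha+\beta||\eta|+|\eta|^2\bigr)dt\le2\kappa\bigl(\sqrt I+\sqrt\Theta\bigr)\sqrt\Theta+\kappa^2\Theta .
\]
The lemma now follows from \eqref{eq:urep}, Jensen's inequality and \eqref{eq:ab}.
\end{proof}

\begin{prop}\label{prop:defect}
There is an absolute constant $C_0$ such that, for $T=1$, $\kappa\le\kappa_0$, all $\mb x\in S$ and all $F\in\cD$,
\[
\Ent(F^2)\le\frac{C_0}\kappa\bigl(\cE(F)+n\|F\|^2\bigr).
\]
\end{prop}

\begin{proof}
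Let $\nu=\rho\mu$ be regular and let $\tau$ be near $1$. The entropy of $\nu$ relative to $\PP_{\mb x}$ on $\cF_\tau$ is $\frac12\E\int_0^\tau|u|^2dt$. Hence
\[
\Ent(\rho)=\frac12\,\E\int_0^\tau|u|^2dt-\E\log p_{1-\tau}(X_\tau)+\log p_1(\mb x).
\]
The Ricci curvature is nonnegative, so the Cheeger--Yau comparison \cite{CY} gives $p_s\ge(2\pi s)^{-n/2}e^{-d(\cdot,\mb p)^2/(2s)}$. By \eqref{eq:end},
\[
-\E\log p_{1-\tau}(X_\tau)\le\frac n2\log(1-\tau)+Cn
\]
for $\tau$ near $1$. This cancels the divergent term in Lemma~\ref{lem:energy}. Since $a^2\ge n$, the projection of $S$ to $\R^n$ contains a unit cube, so $|S|\ge1$. By \eqref{eq:size}, $\log p_1(\mb x)\le5a^2$. Thus
\[
\Ent(\rho)\le C\bigl(I+\E|b_1|^2+a^2\bigr).
\]
This is an inequality with a potential, of the type found by Gross \cite{Gr91}. Lemma~\ref{lem:myers} bounds its right side by $C(n+I)/\kappa$. We conclude by \eqref{eq:approx} and Fatou's lemma.
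\end{proof}

\section{Short Times}\label{sec:short}

We keep $T=1$ and $\kappa\le\kappa_0$.

\subsection{Paths that leave the cap}
A nonconstant geodesic loop has length at least $2\pi a$. When $I$ is small compared with $n$, Lemma~\ref{lem:myers} shows that a fixed fraction of the paths follow geodesics of length at most $6a$. Such paths must stay near the pole.

\begin{prop}\label{prop:unstable}
Suppose that $d(\mb x,\mb p)\le a/5$ and that $\kappa_0$ is small enough. If $F\in\cD$ vanishes on $\{m_1\ge\frac78\}$, then
\[
\cE(F)\ge\frac n{64}\|F\|^2 .
\]
\end{prop}

\begin{proof}
By \eqref{eq:approx}, it suffices to show that every regular $\nu$ with $I\le n/16$ satisfies $\nu(m_1\ge\frac78)\ge\frac1{20}$. In this proof, $O(1)$ means bounded in $\nu$-probability, and $o(1)$ means tending to zero in $\nu$-probability as $\kappa\to0$. Both are uniform in $n$, in $\mb x$ and in such measures $\nu$.

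\smallskip
\noindent\emph{Step 1: the anti-development is nearly straight.}
Put $\zeta=b_1/a$. Lemma~\ref{lem:myers} gives $\E|\zeta|^2\le17n/(\kappa a^2)\le34$. So $|\zeta|=O(1)$ and
\begin{equation}\label{eq:markov}
\nu(|\zeta|\le6)\ge\frac1{18}.
\end{equation}
Let $V_t=a^{-1}\int_0^tu_r\,dr$. Multiply the bound in Lemma~\ref{lem:energy} by $(1-\tau)^{-1/2}$ and integrate in $\tau$. This gives $\E\int_0^1s^{1/2}|\dot V|^2dt\le C$. By the Cauchy--Schwarz inequality, the total variation and the $\frac14$-H\"older norm of $V$ are $O(1)$.

The path $\tilde V_t=V_t-t\zeta=(\tilde b_t-W_t)/a$ satisfies $\E\int_0^1|\tilde V|^2dt\le Cn/a^2\le C\kappa$, by Lemma~\ref{lem:myers}. Together with the H\"older bound, this gives $\sup_t|\tilde V_t|=o(1)$.

\smallskip
\noindent\emph{Step 2: the height follows that of a geodesic.}
Let $z_t=aU_t^{-1}\nabla c(X_t)$. Then $\xi_t=(c_t,z_t)$ is a unit vector in $\R\times\R^n$. For $y\in\R^n$ define the skew map
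\[
\Omega(y)(c,z)=(\langle y,z\rangle,-cy),
\]
whose norm is $|y|$. From $\nabla^2c=-a^{-2}c\,\mathrm{Id}$ we obtain
\[
d\xi=\frac1a\Omega(\circ\,db)\xi=\Omega(\dot V)\xi\,dt+dK,\qquad dK=\frac1a\Omega(dW)\xi-\frac1{2a^2}(nc,z)\,dt ,
\]
with $K_0=0$. Doob's inequality gives $\E\sup|K|^2\le Cn/a^2$, so $\sup|K|=o(1)$.

The path $\xi^*=\xi-K$ is absolutely continuous, with total variation $O(1)$, and
\[
\frac d{dt}\bigl(e^{-t\Omega(\zeta)}\xi^*_t\bigr)=e^{-t\Omega(\zeta)}\Bigl(\Omega\Bigl(\frac{d\tilde V}{dt}\Bigr)\xi^*_t+\Omega(\dot V_t)K_t\Bigr).
\]
Integrate over $[t,1]$. The second term contributes $o(1)$. In the first we integrate by parts, path by path, and obtain $O(1)\sup|\tilde V|=o(1)$. Since $\xi_1=(1,0)$, it follows that $\xi_t=e^{-s\Omega(\zeta)}(1,0)+o(1)$, uniformly in $t$. In particular,
\begin{equation}\label{eq:geodesic}
\sup_t\bigl|c_t-\cos(s|\zeta|)\bigr|=o(1).
\end{equation}

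\smallskip
\noindent\emph{Step 3: conclusion.}
Choose $\kappa_0$ small. By \eqref{eq:markov}, with probability at least $\frac1{20}$ we have $|\zeta|\le6$ and the left side of \eqref{eq:geodesic} is at most $0.01$. On this event,
\[
\cos|\zeta|\ge\cos\tfrac15-0.01>0.97>\cos6 .
\]
This excludes $|\zeta|\in[\pi,6]$. Hence $|\zeta|<\pi$, and $c_t\ge\cos|\zeta|-0.01>\frac78$ for all $t$.
\end{proof}

\subsection{The upper bounds}

\begin{prop}\label{prop:short}
If $T=1$, $\kappa\le\kappa_0$ and $d(\mb x,\mb p)\le a/5$, then $\CP\le C$ and $\CLS\le C/\kappa$.
\end{prop}

\begin{proof}
Split a bounded $F\in\cD$ as in \eqref{eq:split}, with $\sigma=1$.

Suppose first that $\mu(F\ne0)\le\frac12$. Lemma~\ref{lem:local} and \eqref{eq:support} give $\|\Fin\|^2\le C\cE(\Fin)$. Proposition~\ref{prop:unstable} gives $\|\Fout\|^2\le32\,\cE(\Fout)$. Hence
\[
\|F\|^2\le C\cE(F)+Ca^{-2}\|F\|^2 .
\]
As $a^{-2}\le\kappa$, the last term is absorbed if $\kappa_0$ is small. Lemma~\ref{lem:tight}(i) gives $\CP\le C$.

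For general $F$, Propositions~\ref{prop:defect} and~\ref{prop:unstable} give $\Ent(\Fout^2)\le65C_0\kappa^{-1}\cE(\Fout)$. With Lemma~\ref{lem:local} and \eqref{eq:split}, we obtain
\[
\Ent(F^2)\le\frac C\kappa\cE(F)+\frac C{\kappa a^2}\|F\|^2 .
\]
Since $\kappa a^2\ge1$, Lemma~\ref{lem:tight}(ii) completes the proof.
\end{proof}

The value of $\kappa_0$ is now fixed.

\subsection{A test function near a great circle}

\begin{prop}\label{prop:lower}
If $\kappa\le\kappa_0$, then $\CLS(\mu^1_{\mb p})\ge1/(C\kappa)$.
\end{prop}

\begin{proof}
Choose $\mb z_1,\mb z_2$ so that $\mb p,\mb z_1,\mb z_2$ are equally spaced on a great circle. Let $B_i$ be the geodesic ball of radius $\sqrt n\le a/10$ around $\mb z_i$. The density of $(X_{1/3},X_{2/3})$ is
\[
e^{\Phi(\mb y_1,\mb y_2)}=p_{1/3}(\mb y_1)\,p_{1/3}(\mb y_1,\mb y_2)\,p_{1/3}(\mb y_2)/p_1(\mb p).
\]
By symmetry, $\nabla\Phi(\mb z_1,\mb z_2)=0$.

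On $B_1\times B_2$, the three angles between $\mb p,\mb y_1,\mb y_2$ lie within $\frac15$ of $2\pi/3$. In this range of angles, \eqref{eq:size} gives $|\ell'_{1/3}|\le Ca^2$. Concavity, \eqref{eq:hessform} and the lower Hessian bound then give $|\ell''_{1/3}|\le Ca^2$. The function $\langle\mb y_1,\mb y_2\rangle/a^2$ has gradient of norm at most $C/a$ and Hessian of operator norm at most $C/a^2$. So $|\nabla^2\Phi|\le C$, and hence $|\nabla\Phi|\le C\sqrt n$, on $B_1\times B_2$.

Let $\psi_i$ be the first Dirichlet eigenfunction of $B_i$, normalized in $L^2$ and extended by zero. By Cheng's comparison theorem \cite{Cheng}, its eigenvalue is at most that of the Euclidean ball of the same radius. Testing with $\sqrt n-|y|$ bounds the latter by $(n+1)(n+2)/(2n)\le3n$. The Lipschitz cylinder function
\[
F=\psi_1(X_{1/3})\,\psi_2(X_{2/3})\,e^{-\Phi(X_{1/3},X_{2/3})/2}
\]
therefore lies in $\cD$, with $\|F\|=1$ and $\cE(F)\le Cn$.

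The function $F$ vanishes unless $c_{1/3}\le0$. By \eqref{eq:hess}, $p_s$ is largest at $\mb p$, and $\pt_s\log p_s\ge\frac12\Delta\log p_s\ge-n/(2s)$. Hence $p_{2/3}(\mb y)/p_1(\mb p)\le(3/2)^{n/2}$. By \eqref{eq:tail},
\[
\mu(F\ne0)\le(3/2)^{n/2}\,\PP_{\mb p}(c_{1/3}\le0)\le e^{n-a^2}\le e^{-a^2/2}.
\]
Now \eqref{eq:support} gives $\Ent(F^2)\ge a^2/2$. Thus $\CLS\ge a^2/(Cn)$, which proves the claim.
\end{proof}

\section{Long Times and the Proof of the Main Theorem}\label{sec:long}

\subsection{Arbitrary endpoints}
In this subsection $\kappa\in(0,\kappa_0]$ is fixed, so that $a$ is determined by $n$. We write $C_\kappa$ for constants depending only on $\kappa$. We first reduce the defect in Proposition~\ref{prop:defect} from order $n$ to order $1/n$.

\begin{lem}\label{lem:smalldefect}
For $T=1$, all $n\ge2$, all $\mb x\in S$ and all $F\in\cD$,
\[
\Ent(F^2)\le C_\kappa\Bigl(\cE(F)+\frac1n\|F\|^2\Bigr).
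\]
\end{lem}

\begin{proof}
Let $\sigma\le\frac1{16}$. On $[0,\sigma]$, the time-reversed bridge has density $p_{1-\sigma}(X_\sigma,\mb x)/p_1(\mb x)$ with respect to $\PP_{\mb p}$. By \eqref{eq:size} this density is at most $e^{15a^2}$. So \eqref{eq:tail} gives
\[
\mu\bigl(m_\sigma\le\tfrac78\bigr)\le\exp\Bigl(15a^2-\frac{a^2}{512\sigma}\Bigr)\le e^{-4C_0a^2},
\]
once $\sigma$ is a small enough absolute constant.

Split $F$ with this $\sigma$. By \eqref{eq:support},
\[
\Ent(\Fout^2)\ge4C_0a^2\|\Fout\|^2\ge\frac{2C_0n}\kappa\|\Fout\|^2 .
\]
This absorbs the defect in Proposition~\ref{prop:defect}, and so $\Ent(\Fout^2)\le2C_0\kappa^{-1}\cE(\Fout)$. Lemma~\ref{lem:local} gives $\Ent(\Fin^2)\le C_\kappa\cE(\Fin)$. The result follows from \eqref{eq:split} and $a^{-2}\le2\kappa/n$.
\end{proof}

By Lemma~\ref{lem:tight}(ii), there is $n_0=n_0(\kappa)$ such that
\begin{equation}\label{eq:largen}
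\CLS(\mu^1_{\mb x})\le C_\kappa\qquad\text{for all }n\ge n_0\text{ and all }\mb x .
\end{equation}
For the remaining dimensions we use the following lemma, proved in Appendix~\ref{apd:finite}.

\begin{lem}\label{lem:finite}
For every $n\ge2$, $\kappa\le\kappa_0$ and $\mb x\in S$, we have $\CLS(\mu^1_{\mb x})<\infty$.
\end{lem}

\begin{prop}\label{prop:long}
For all $n\ge2$, $T\ge2$ and $\mb x\in S$, we have $\CLS(\mu^T_{\mb x})\le C_\kappa$.
\end{prop}

\begin{proof}
Let $F$ be a cylinder function with $\|F\|=1$.

\smallskip
\noindent\emph{Step 1: reduction to the last unit of time.}
For $s\ge\frac12$, \eqref{eq:hess} gives
\[
A_t\ge\frac\kappa4-\frac{\pi^2}{\kappa s^2},\qquad|A_t|\le C_\kappa .
\]
Take $w=\exp(2\pi^2/(\kappa s))$ in \eqref{eq:weight}. In this range $1\le w\le C_\kappa$ and $w'+2wA\ge\kappa w/2$. Choose $\tau\in[T-1,T-\frac12]$ with $\E|Y_\tau|^2\le2\,\E\int_{T-1}^T|Y|^2dt$. Young's inequality gives
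\[
\E\int_0^\tau|Y|^2dt\le C_\kappa\Bigl(I+\E\int_{T-1}^T|Y|^2dt\Bigr).
\]
The quantity $\frac12\E\int_{T-1}^T|v|^2dt$ is the mean conditional entropy of $F^2$ given $\cF_{T-1}$. Since $v=Y+g$, \eqref{eq:follmer} yields
\begin{equation}\label{eq:last}
\Ent(F^2)\le C_\kappa\cE(F)+C_\kappa\int\Ent(F^2\mid\cF_{T-1})\,d\mu .
\end{equation}
Given $\cF_{T-1}$, the rest of the path has law $\mu^1_{X_{T-1}}$. The gradient of $F$ as a function of this piece is a projection of $DF$. For $n\ge n_0$, the proposition therefore follows from \eqref{eq:largen} and \eqref{eq:last}.

\smallskip
\noindent\emph{Step 2: small dimensions.}
Fix $n<n_0$. The function $\mb z\mapsto\CLS(\mu^1_{\mb z})$ is measurable, since it is a supremum over a countable family of cylinder functions. It is finite by Lemma~\ref{lem:finite}. Let $E_K$ be the event that $\CLS(\mu^1_{X_{T-1}})>K$. In \eqref{eq:last}, use the constant $K$ off $E_K$ and Lemma~\ref{lem:smalldefect} on $E_K$. This gives
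\[
\Ent(F^2)\le C_\kappa(1+K)\,\cE(F)+C_\kappa\int_{E_K}F^2d\mu .
\]
By \eqref{eq:size}, the density of $X_{T-1}$ with respect to the normalized volume is at most $e^{15a^2}$, for all $T\ge2$ and all $\mb x$. So for any $\eps\in(0,1)$ we can choose $K$, independently of $T$ and $\mb x$, such that $\mu(E_K)\le\eps$. The entropy inequality gives
\[
\log\frac1\eps\int_{E_K}F^2d\mu\le\Ent(F^2)+\log\Bigl(1+\frac{\mu(E_K)}\eps\Bigr)\le\Ent(F^2)+\log2 .
\]
Take $\log(1/\eps)\ge4C_\kappa$. Then $\Ent(F^2)\le2C_\kappa(1+K)\cE(F)+\frac12$, and Lemma~\ref{lem:tight}(ii) applies. There are only finitely many $n<n_0$, so the proof is complete.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\frac13NT/a^2\le\kappa T\le NT/a^2$.

Suppose that $\kappa T\ge\eps$, where we may assume $\eps\le\kappa_0$. Rescale so that $\kappa=\eps/2$. Then $T\ge2$, and Proposition~\ref{prop:long} proves the last assertion of the theorem. Taking $\eps=\kappa_0$, and recalling that $2\CP\le\CLS$, we obtain both upper bounds when $\kappa T\ge\kappa_0$. When $\kappa T\le\kappa_0$, rescale to $T=1$ and apply Proposition~\ref{prop:short}.

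For the lower bounds, let $F$ be the second coordinate of $X_t$ under the loop measure. Then $\cE(F)\le t$, and $\Var(F)\sim t$ as $t\downarrow0$. Hence $\CP\ge1$ and $\CLS\ge2$. This suffices when $\kappa T\ge\kappa_0$. When $\kappa T\le\kappa_0$, rescale to $T=1$ and apply Proposition~\ref{prop:lower}.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:hess}}\label{apd:hess}

We use two published inequalities for positive solutions $f$ of $\pt_sf=\frac12\Delta f$, $s>0$, on a compact $n$-manifold. Both are stated in our normalization of time. If the sectional curvature is nonnegative and the Ricci tensor is parallel, Hamilton's matrix Harnack inequality \cite{Ham} states that
\begin{equation}\label{eq:hamilton}
\nabla^2\log f\ge-\frac1s .
\end{equation}
If $\mathrm{Ric}\ge\kappa>0$, Bakry, Bolley and Gentil \cite[Cor.~2.3]{BBG} proved that
\begin{equation}\label{eq:bbg}
\frac{\Delta f}{nf}\le\frac\kappa4+\frac{\pi^2}{\kappa s^2}.
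\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hess}]
Consider first the solution whose initial value is a probability density proportional to $e^{jc}$, where $j>0$. By its Gegenbauer expansion, its logarithm $\ell$ is smooth on $[0,\infty)\times[-1,1]$. It satisfies
\[
2a^2\pt_s\ell=(1-c^2)\bigl(\ell''+(\ell')^2\bigr)-nc\,\ell' .
\]
Put $f=\ell'$ and $w=\ell''$. Differentiating in $c$, we get
\begin{align}
2a^2\pt_sf&=(1-c^2)(f''+2ff')-(n+2)cf'-2cf^2-nf,\label{eq:f}\\
2a^2\pt_sw&=(1-c^2)w''+\bigl[2(1-c^2)f-(n+4)c\bigr]w'\notag\\
&\qquad+\bigl[2(1-c^2)w-8cf-2n-2\bigr]w-2f^2 .\notag
\end{align}
View the second equation as a linear equation for $w$. Its coefficients are bounded on bounded time intervals, and its source term is nonpositive. At $c=\pm1$ the diffusion vanishes and the drift points inward, so the maximum principle holds on $[-1,1]$. Since $w=0$ initially, we have $w\le0$.

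Put $k=n/(2a^2)\le\kappa$. At $c=1$, equation \eqref{eq:f} and $w\le0$ show that $\lambda=f/a^2$ satisfies
\[
\pt_s\lambda\ge-\lambda^2-k\lambda,\qquad\lambda|_{s=0}=j/a^2 .
\]
As $j\to\infty$, the solutions converge smoothly to $p_s$ for each $s>0$. Thus $\ell_s$ is concave, and comparison with the corresponding differential equation gives
\[
\lambda(c)\ge\lambda(1)\ge\frac k{e^{ks}-1}\ge\max\Bigl\{0,\frac1s-\frac\kappa2\Bigr\}.
\]
At the south pole, \eqref{eq:hessform} gives $\Delta p_s/p_s=n\lambda(-1)$. Since $\lambda(c)\le\lambda(-1)$, the upper bound on $\lambda$ follows from \eqref{eq:bbg}. The Hessian bounds follow from \eqref{eq:hamilton}, \eqref{eq:hessform} and concavity.

Along a minimizing geodesic from $\mb p$, the derivative of $\log p_s$ starts at zero, is nonpositive, and itself has derivative at least $-1/s$. This gives the gradient bound. Hence the oscillation of $\log p_s$ is at most $\pi^2a^2/(2s)$. Since $|S|\,p_s$ has mean $1$, this proves \eqref{eq:size}.
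\end{proof}

\section{Proof of Lemma~\ref{lem:finite}}\label{apd:finite}

We condition on a grid of times, in the spirit of Eberle \cite{Eb03}, and use Proposition~\ref{prop:short} on the pieces. We also need the formula for the derivative of a bridge expectation in the starting point (\cite{Eb03}; see \cite[Lem.~2.3]{CLW11}). Let $\mathrm E_{\mb x,\mb y}$ denote expectation for a bridge from $\mb x$ to $\mb y$, and let $z\in T_{\mb x}S\cong\R^n$. Let $h=\phi z$, where $\phi$ is smooth, $\phi(0)=1$, and $\phi$ vanishes on the second half of the time interval. Then, for cylinder functions $F$,
\begin{equation}\label{eq:endpoint}
\pt_z\,\mathrm E_{\mb x,\mb y}[F]=\mathrm E_{\mb x,\mb y}[\pt_hF]-\Cov(F,\delta(h)).
\end{equation}
For a fixed sphere and a fixed duration, $\delta(h)$ is bounded in $L^2$ uniformly in $\mb x$, $\mb y$ and $|z|\le1$. This is because the first half of the bridge has bounded density with respect to $\PP_{\mb x}$.

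\begin{proof}[Proof of Lemma~\ref{lem:finite}]
By Proposition~\ref{prop:defect} and Lemma~\ref{lem:tight}(ii), it suffices to show that $\CP<\infty$. Suppose not. Then there are cylinder functions $F_j$ with mean $0$, variance $1$ and $\cE(F_j)\to0$. By Proposition~\ref{prop:defect}, the squares $F_j^2$ are uniformly integrable. We therefore reach a contradiction if we show that
\begin{equation}\label{eq:inprob}
F_j(\omega)-F_j(\omega')\to0\quad\text{in $\mu\otimes\mu$-probability.}
\end{equation}

Fix $m\ge2$ and let $Z=(X_{k/m})_{0<k<m}$. This vector has a smooth positive density. Let $G_m$ be the open set of configurations in which all consecutive points, including $\mb x$ and $\mb p$, are at distance less than $a/5$. Put
\[
f_j(Z)=\mathrm E_\mu[F_j\mid Z],\qquad e_j(Z)=\mathrm E_\mu\bigl[|DF_j|^2\mid Z\bigr].
\]
Given $Z$, the $m$ pieces of the path are independent bridges of duration $1/m$. On $G_m$, Proposition~\ref{prop:short} applies to each of them after a rotation and a rescaling. Their Cameron--Martin spaces are orthogonal subspaces of $\mathbb H$. Tensorization gives
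\[
\Var(F_j\mid Z)\le Ce_j(Z)\quad\text{on }G_m .
\]

To differentiate $f_j$ in its $k$th variable, apply \eqref{eq:endpoint} to the piece after time $k/m$ and to the time reversal of the piece before it. The two variations agree at time $k/m$, so they join to an element of $\mathbb H$ of bounded norm. Hence
\[
|\nabla f_j|^2\le K\bigl(e_j+\Var(F_j\mid Z)\bigr)\le K'e_j\quad\text{on }G_m,
\]
with $K$ and $K'$ independent of $j$. Now $e_j\to0$ in $L^1$. The Poincar\'e inequality on small balls, applied along chains of balls, shows that $f_j(Z)-f_j(Z')\to0$ in measure when $Z$ and $Z'$ range over one connected component of $G_m$. So \eqref{eq:inprob} holds on the event that $Z(\omega)$ and $Z(\omega')$ lie in the same component.

The sphere is simply connected, so any two continuous paths from $\mb x$ to $\mb p$ are joined by a homotopy with fixed endpoints. By uniform continuity, for all large $m$ this homotopy gives a path in $G_m$ from $Z(\omega)$ to $Z(\omega')$. The probability of the above event therefore tends to $1$ as $m\to\infty$. This proves \eqref{eq:inprob}.
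\end{proof}

\begin{thebibliography}{99}

\bibitem{Aida96} S. Aida, \emph{Logarithmic Sobolev inequalities on loop spaces over compact Riemannian manifolds}, in Stochastic Analysis and Applications (Powys, 1995), World Scientific, 1996.

\bibitem{Aida98} S. Aida, \emph{Differential calculus on path and loop spaces II. Irreducibility of Dirichlet forms on loop spaces}, Bull. Sci. Math. \textbf{122} (1998), 635--666.

\bibitem{Aida00} S. Aida, \emph{Logarithmic derivatives of heat kernels and logarithmic Sobolev inequalities with unbounded diffusion coefficients on loop spaces}, J. Funct. Anal. \textbf{174} (2000), 430--477.

\bibitem{Aida15} S. Aida, \emph{Asymptotics of spectral gaps on loop spaces over a class of Riemannian manifolds}, arXiv:1401.6739.

\bibitem{AE} S. Aida and K. D. Elworthy, \emph{Differential calculus on path and loop spaces I. Logarithmic Sobolev inequalities on path spaces}, C. R. Acad. Sci. Paris S\'er. I \textbf{321} (1995), 97--102.

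\bibitem{BBG} D. Bakry, F. Bolley and I. Gentil, \emph{The Li--Yau inequality and applications under a curvature-dimension condition}, Ann. Inst. Fourier \textbf{67} (2017), 397--421.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{Bis} J.-M. Bismut, \emph{Large Deviations and the Malliavin Calculus}, Birkh\"auser, 1984.

\bibitem{CHL} M. Capitaine, E. P. Hsu and M. Ledoux, \emph{Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces}, Electron. Comm. Probab. \textbf{2} (1997), 71--81.

\bibitem{CY} J. Cheeger and S.-T. Yau, \emph{A lower bound for the heat kernel}, Comm. Pure Appl. Math. \textbf{34} (1981), 465--480.

\bibitem{CLW10} X. Chen, X.-M. Li and B. Wu, \emph{A Poincar\'e inequality on loop spaces}, J. Funct. Anal. \textbf{259} (2010), 1421--1442.

\bibitem{CLW11} X. Chen, X.-M. Li and B. Wu, \emph{A concrete estimate for the weak Poincar\'e inequality on loop space}, Probab. Theory Related Fields \textbf{151} (2011), 559--590; arXiv:0910.4846.

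\bibitem{Cheng} S.-Y. Cheng, \emph{Eigenvalue comparison theorems and its geometric applications}, Math. Z. \textbf{143} (1975), 289--297.

\bibitem{DO} M.-L. Doan and E. O'Dorney, \emph{An explicit formula for the limit of the heat kernel measures on the spheres embedded in $\R^\infty$}, arXiv:2510.25855.

\bibitem{Dr92} B. K. Driver, \emph{A Cameron--Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold}, J. Funct. Anal. \textbf{110} (1992), 272--376.

\bibitem{Dr94} B. K. Driver, \emph{A Cameron--Martin type quasi-invariance theorem for pinned Brownian motion on a compact Riemannian manifold}, Trans. Amer. Math. Soc. \textbf{342} (1994), 375--395.

\bibitem{DR} B. K. Driver and M. R\"ockner, \emph{Construction of diffusions on path and loop spaces of compact Riemannian manifolds}, C. R. Acad. Sci. Paris S\'er. I \textbf{315} (1992), 603--608.

\bibitem{Eb02} A. Eberle, \emph{Absence of spectral gaps on a class of loop spaces}, J. Math. Pures Appl. \textbf{81} (2002), 915--955.

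\bibitem{Eb03} A. Eberle, \emph{Local spectral gaps on loop spaces}, J. Math. Pures Appl. \textbf{82} (2003), 313--365.

\bibitem{FM} S. Fang and P. Malliavin, \emph{Stochastic analysis on the path space of a Riemannian manifold I}, J. Funct. Anal. \textbf{118} (1993), 249--274.

\bibitem{Fol} H. F\"ollmer, \emph{Time reversal on Wiener space}, in Lecture Notes in Math. \textbf{1158}, Springer, 1986, 119--129.

\bibitem{GM} F.-Z. Gong and Z.-M. Ma, \emph{The log-Sobolev inequality on loop space over a compact Riemannian manifold}, J. Funct. Anal. \textbf{157} (1998), 599--623.

\bibitem{Gr75} L. Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{Gr91} L. Gross, \emph{Logarithmic Sobolev inequalities on loop groups}, J. Funct. Anal. \textbf{102} (1991), 268--313.

\bibitem{Ham} R. S. Hamilton, \emph{A matrix Harnack estimate for the heat equation}, Comm. Anal. Geom. \textbf{1} (1993), 113--126.

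\bibitem{Hsu} E. P. Hsu, \emph{Logarithmic Sobolev inequalities on path spaces over Riemannian manifolds}, Comm. Math. Phys. \textbf{189} (1997), 9--16.

\bibitem{LW} X. Lin and B. Wu, \emph{The logarithmic Sobolev inequality on the based loop space over a sphere}, arXiv:2612.45752.

\end{thebibliography}
\end{document}
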